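# DP-Dueling without Transitivity: Near-Optimal Private Regret for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed dueling bandits under differential privacy with no assumption on the preference matrix. Preferences may be cyclic, and a best arm need not exist. Saha and Asi (2024) showed that privacy has an additive cost of $\tilde O(K/\epsilon)$ when preferences come from a utility function, and left the general case open. We give an $(\epsilon,\delta)$-DP algorithm whose regret on every preference matrix is $\tilde O(\sqrt{KT}+K/\epsilon)$, together with a lower bound that matches it up to logarithmic factors in $T/\delta$. The non-private rate is therefore attainable for every $\epsilon\ge\sqrt{K/T}$. The algorithm keeps a regularized equilibrium of its data hidden, and measures how strongly each arm's data influence the choices it makes public. It increases the regularization of arms that become too influential, which lets it reuse each comparison in $\tilde O(K)$ adaptive decisions at a polylogarithmic privacy overhead.

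## 1 Introduction

Pairwise comparisons are a convenient form of human feedback, and they are also personal data. Saha and Asi [1] introduced differentially private dueling bandits (*DP-DB*) to quantify the cost of protecting them. For $K$ arms with utility-based preferences, their elimination algorithm pays only $\tilde O(K/\epsilon)$ beyond the non-private regret. They close by asking what the trade-off becomes without a utility function.

The question matters because the preferences of a population can be cyclic even when each user is consistent. The standard target is then a *von Neumann winner*, a distribution over arms that no arm beats. Without privacy, running two adversarial bandit algorithms against each other gives regret $\tilde O(\sqrt{KT})$ on every matrix [2].

Neither approach gives an additive privacy cost in general.

- Elimination relies on an ordering of the arms. So do the recent replicable dueling algorithms of Deb et al. [3].
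- A sparring partner is an adaptive adversary. Private learners can be forced to incur regret $\tilde\Omega(\min\{T,\sqrt T/\epsilon\})$ against such adversaries [4, 5].

The closest rate we know of is $\tilde O(\sqrt{KT/\epsilon})$, proved for private bandits with oblivious losses [6, 7]. Even if transferred to duels, it would give $K^{1/4}T^{3/4}$ at $\epsilon=\sqrt{K/T}$. Private equilibrium computation by noisy no-regret dynamics [8, 9] starts from a given dataset, and does not account for the regret of collecting it.

**Informal Problem Setting.** In each round the learner shows two of $K$ arms to a new user and sees which one the user prefers. The winning probabilities are fixed but arbitrary.

**Objective.** No fixed arm should beat the displayed arms by much over $T$ rounds, and the displayed sequence should reveal little about any one user.

### 1.1 Our Contributions

- We give an $(\epsilon,\delta)$-DP algorithm with regret $\tilde O(\sqrt{KT}+K/\epsilon)$ for every preference matrix (Theorem 1). It also privately finds a $\gamma$-approximate von Neumann winner from $\tilde O(K/\gamma^2+K/(\gamma\epsilon))$ duels.
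- We show that this regret is optimal up to logarithmic factors (Theorem 2). The hard instances are utility-based, so dropping that assumption does not change the minimax rate.
- We develop a method of privacy accounting for decisions that depend on the data through an equilibrium. Here a user's influence is itself a sensitive function of everyone's data.

The upper bound requires $\delta>0$ and a known horizon. It is a worst-case bound, and we have not optimized its large logarithmic factor.

Several ingredients have precedents. Charging privacy only for selected outcomes, or only to affected individuals, appears in [10–13]. Reweighted barriers and exponential potentials for randomized path following come from interior-point methods [14, 15]. We also use the exponential mechanism [16], the principle that privacy implies generalization [17], Gaussian noise with data-dependent covariance [18], and a discrepancy bound on the operator norm in the style of [19].

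### 1.2 Problem Setting and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Scalar functions and division act entrywise on vectors, and $x(I)=\sum_{i\in I}x_i$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Problem Setting.** Let $K\ge2$, and let $M\in[-1,1]^{K\times K}$ be an unknown skew-symmetric matrix. Arm $a$ beats arm $b$ with probability $(1+M_{ab})/2$. User $t$ holds a table $z_t:[K]^2\to\{\pm1\}$. The tables are i.i.d., with $\mathbb E z_t(a,b)=M_{ab}$. In round $t$, the learner plays $(a_t,b_t)$ and observes only $o_t=z_t(a_t,b_t)$.

**Definition 1 (DP-DB).** An algorithm is $(\epsilon,\delta)$-DP if, for any two table sequences differing in one user and any set $\mathcal B$,
$$\mathbb P\big((a_t,b_t)_{t\le T}\in\mathcal B\mid z_{1:T}\big)\le e^\epsilon\,\mathbb P\big((a_t,b_t)_{t\le T}\in\mathcal B\mid z'_{1:T}\big)+\delta .$$

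This implies the definition in [1], which is the special case of constant tables.

**Performance Measure.** We use the regret of Dudík et al. [2]:
$$\mathcal R_T=\max_{i\in[K]}\ \frac12\sum_{t=1}^T\big(M_{ia_t}+M_{ib_t}\big).$$
For bounded utilities, this agrees with the regret of [1] up to constants. A distribution $\hat p$ is a $\gamma$-approximate von Neumann winner if $\max_i(M\hat p)_i\le\gamma$.

## 2 Preliminaries: Some Useful Tools

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, set
$$L=C_0\log(2T/\delta),\qquad \lambda=L^4\big(1/\epsilon+\sqrt{T/K}\big),\qquad R=4KL^{14}\lambda .$$
The constants $c,C$ never depend on $C_0$, so positive powers of $L$ absorb them. A probability is *negligible* if it is at most $CT^Ce^{-cL}$. For large $C_0$, this is at most $\delta/T$.

**A barrier function.** On $(1/2,4)$, define
$$g(x)=x^{-1/L}+\frac{(1-x)_+^3}{x-1/2}-\frac{(x-3)_+^3}{4-x}.$$
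This is a decreasing $C^2$ bijection onto $\mathbb R$, and it equals $x^{-1/L}$ on $[1,3]$. At small distance $s$ from an endpoint, $|g|,|g'|,|g''|$ have orders $s^{-1},s^{-2},s^{-3}$. Elsewhere they are bounded. Hence
$$|g'|\ge c/L,\qquad |g|\le C\sqrt{L|g'|},\qquad |g''|\le CL^{3/2}|g'|^{3/2},\tag{1}$$
$$g\ge1/2\quad\text{and}\quad |g'|\le Cg^2\qquad\text{on }(1/2,3].\tag{2}$$

**Definition 2 (Balanced weights).** For a skew-symmetric matrix $S$ and positive vectors $u,v$, the *balanced weights* are the solution $r\in(1/2,4)^K$ of
$$Sr+v\circ g(r)=Ru.\tag{3}$$

A solution exists by Brouwer's theorem, applied to $r\mapsto g^{-1}((Ru-Sr)/v)$ on $[1/2,4]^K$. It is unique because $x^\top Sx=0$ for all $x$ and $g$ is strictly decreasing. We associate with it the matrices
$$D=\operatorname{diag}(v\circ|g'(r)|),\qquad G=\big(I-D^{-1/2}SD^{-1/2}\big)^{-1},\qquad H=\sum_{k\ge0}2^{-k}(G\circ G)^k .$$
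Skew-symmetry gives $\|G\|\le1$. Thus the nonnegative matrix $H$ has row and column sums at most $2$, and $\|H\|\le2$.

**Lemma 1 (Perturbation).** Let $\sigma>0$, and suppose $w=v/\sigma$ has entries at least $L^8$. Let $r$ and $y$ be the balanced weights of $(S,u,v)$ and $(S+\Xi,u,v+p)$, where $\Xi$ is skew-symmetric and $p\ge0$. Put $d=(D/\sigma)^{1/2}(y-r)$, and suppose
$$\phi:=\big\|(\sigma D)^{-1/2}\big(\Xi r+p\circ g(r)\big)\big\|\le1/2.$$
Then $\|d\|\le2\phi$ and $d=Gf$, where
$$f=(\sigma D)^{-1/2}\big(\Xi y+p\circ g(y)\big)+\nu,\qquad |\nu_i|\le CL^{-2}d_i^2 .$$
Moreover, $|y_i-r_i|\le C\sqrt{L/w_i}\,|d_i|$ and $|g'(y_i)/g'(r_i)-1|\le3L^{-2}|d_i|$.

**Lemma 2 (Paying for the selected candidate).** Consider two processes that repeatedly select a candidate from a finite set. Given the history, their selection probabilities at step $\ell$ are proportional to $e^{q_\ell(\cdot)}$ and $e^{q'_\ell(\cdot)}$. Put $\psi_\ell=q_\ell-q'_\ell$, let $c_\ell$ be the selected candidate, and let $0<b\le1/4$. Under the first process, with probability at least $1-e^{-L}$, the conditions
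$$\max_\ell\|\psi_\ell\|_\infty\le b,\qquad \sum_\ell\psi_\ell(c_\ell)^2\le b^2\tag{4}$$
imply that the log-likelihood ratio of the selected sequence is at most $5bL$.

Both lemmas are proved in Appendix A.

**Concentration.** Besides Hoeffding's inequality for scalars and Euclidean vectors, we use two standard bounds.

- *Freedman's inequality* [20], with a union bound over the variance. Consider at most $T$ martingale differences bounded by $B$, whose conditional variances sum to $\mathcal V$. For $x\ge1$, their sum has absolute value at most $C(\sqrt{\mathcal Vx}+Bx)$, except with probability $CTe^{-x}$.
- *The Hanson–Wright inequality* [21]. If $\xi\sim\mathcal N(0,I)$, then $|\xi^\top A\xi-\operatorname{tr}A|\le CL\|A\|_F$, except with probability $2e^{-L}$.

## 3 DP-DB with Arbitrary Preferences

If $T<L^8R$, playing a fixed pair already satisfies Theorem 1 below. We therefore assume $T\ge L^8R$, which implies $K\le T/L^{26}$.

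### 3.1 Algorithm: DP-Balance

The algorithm has four ideas.

**(1) Sampling against past play.** The vector $u$ records roughly how often each arm has been explored. To increase $u_j$, we play $j$ against opponents drawn in proportion to $u$. The weighted outcomes form a skew-symmetric estimate $S$ of $UMU$, where $U=\operatorname{diag}(u)$.

**(2) A hidden certificate.** Suppose $S=UMU$ and all $r_i\le3$. Then (3) gives $M(u\circ r)\le R\mathbf 1$. So past play is within a constant factor, arm by arm, of a profile with regret $R$. We never publish $r$ during exploration. When $r_j$ becomes large, we tend to sample $j$, which lowers it.

**(3) Ensuring privacy.** The entry $H_{ji}$ measures the influence of arm $i$'s data on the decision to sample $j$. A hidden counter $Y_i$ accumulates this influence. When $Y_i/v_i$ becomes large, we tend to increase $v_i$, which makes (3) less sensitive to those data. That decision also leaks information. The higher powers in $H$ account for this leakage, so the same counter pays for it.

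**(4) Completing the profile.** Finally, we release one noisy copy of $r$. The remaining rounds make the total play proportional to the resulting profile.

> **Algorithm 1: DP-Balance**
>
> **Init:** $S=0$, $u=\mathbf 1$, $v=R\mathbf 1$, $Y=m=0$, $\sigma=R/L^8$.
>
> **While** $\sigma/\lambda<T/L^2$, perform one *step*:
>
> 1. Compute $r,H$ from $(S,u,v)$, and set $w=v/\sigma$. These stay fixed during the step.
> 2. Draw one of $2K+1$ *moves*, with probabilities proportional to
>    - $v_je^{L(r_j-2)}$ for $\mathrm{Sample}(j)$,
>    - $v_je^{L(Y_j/v_j-2)}$ for $\mathrm{Stiffen}(j)$,
>    - $\|v\|_1$ for $\mathrm{Wait}$.
> 3. If the move is $\mathrm{Sample}(j)$, set $\alpha=L^6/w_j$ and $n=\lceil\alpha u_j\rceil$. For $n$ rounds, draw $b\sim u/\|u\|_1$, play $(j,b)$, observe $o$, and update
> $$S\leftarrow S+\tfrac{\alpha u_j\|u\|_1}{n}\,o\,(e_je_b^\top-e_be_j^\top),\qquad m\leftarrow m+\tfrac{\alpha u_j}{n}(e_j+e_b).$$
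> After these rounds, add $\sigma H_{ji}/w_j$ to $Y_i$ for every $i$.
> 4. Add $p$ to $v$. Here $p=\sigma\mathbf 1/K+L^3\sigma e_j$ if the move is $\mathrm{Stiffen}(j)$, and $p=\sigma\mathbf 1/K$ otherwise.
> 5. If the move is $\mathrm{Sample}(j)$, multiply $u_j$ by $1+\alpha$ and $v_j$ by $(1+\alpha)^{1-1/L}$.
> 6. Multiply $\sigma$ by $1+1/(KL^8)$.
>
> **Release:** Recompute $r,D,G$ and draw $\xi\sim\mathcal N(0,I)$. Let $\tilde r$ be $r+\sigma^{1/2}D^{-1/2}G\xi$, clipped entrywise to $[1/4,5]$. Output the distribution $\hat p\propto u\circ\tilde r$.
>
> **Complete:** In all remaining rounds, draw both arms independently in proportion to $(2T\hat p-m)_+$.

We assume exact arithmetic. The number $N$ of steps is deterministic. We call $\alpha u_j\|u\|_1/n$ the *weight* of a duel, and note that it is at most $\|u\|_1$.

### 3.2 Regret Analysis: DP-Balance

**Theorem 1.** *DP-Balance is $(\epsilon,\delta)$-DP, even if $\hat p$ is published. For every preference matrix, with probability at least $1-1/T$,*
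$$\max\Big\{\mathcal R_T,\ T\max_i(M\hat p)_i\Big\}=O\left(\Big(\sqrt{KT}+\frac K\epsilon\Big)\log^{26}\frac{2T}\delta\right).$$
*In particular, the expected regret satisfies the same bound.*

The proof rests on four lemmas, proved in Appendix B. The first collects bounds that hold for all data.

**Lemma 3.** The moves determine $u,v,\sigma$ and the number of duels in each step. After any number of steps,
$$w_i\ge L^8,\qquad \|w\|_1\le2KL^{14},\qquad R\le v_i\le\|v\|_1\le RT,$$
$$v_i\ge Ru_i/2,\qquad \|u\|_1\le\sigma/\lambda\le2T/L^2 .$$
Also $N\le KL^9$, and the loop uses at most $3T/L^2$ duels.

The *record* $\omega_t$ consists of $z_t$ and the uniform random number used to draw the opponent in round $t$ of the loop. For $\ell\le N$, let $O_\ell$ consist of the first $\ell$ moves and the vector $\tilde r$ that would be released if the loop stopped there.

**Lemma 4 (Privacy).** Each $O_\ell$ is $(\epsilon_0,\delta_0)$-DP with respect to changing one record. Here $\epsilon_0=L^4/\lambda\le\min\{\epsilon,\sqrt{K/T}\}$, and $\delta_0$ is negligible.

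Let $E=S-UMU$, $V=\operatorname{diag}(v)$ and $\tilde E=V^{-1/2}EV^{-1/2}$.

**Lemma 5 (Estimation).** Except with negligible probability, the following hold after every $\ell\le N$ steps and for every $i$:

1. $m_i\le CLu_i$;
2. $\|\tilde E\|\le L^{-10}$;
3. $|(Er)_i|\le L^{-10}v_i$ and $|(E\tilde r)_i|\le L^{-10}v_i$.

**Lemma 6 (The certificate stays valid).** Except with negligible probability, $\max_ir_i\le5/2$ after every step.

*Proof of Theorem 1.* Fix the random numbers used to draw opponents. All played pairs and $\hat p$ are then a randomized post-processing of $O_N$. Privacy follows from Lemma 4.

For the regret, consider the final state. Assume the conclusions of Lemmas 5 and 6, and assume $\|\xi\|_\infty,\|G\xi\|_\infty\le\sqrt L$. These fail with negligible probability. By (1) and $w_i\ge L^8$, no clipping occurs. Therefore $S(\tilde r-r)=(\sigma D)^{1/2}(G-I)\xi$, and (2) gives
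$$|(S(\tilde r-r))_i|\le C\sqrt{L/w_i}\;v_ig(r_i)\le v_ig(r_i)/2 .$$
Combining this with (3) and Lemma 5,
$$u_i\big(M(u\circ\tilde r)\big)_i=Ru_i-v_ig(r_i)+(S(\tilde r-r))_i-(E\tilde r)_i\le Ru_i .\tag{5}$$

Next, take the inner product of (3) with $r$:
$$4R\|u\|_1\ge R\langle u,r\rangle=\sum_iv_ir_ig(r_i)\ge KL^8\sigma/4 .$$
The loop has ended, so $\sigma/\lambda\ge T/L^2$ and hence $\|u\|_1\ge T/(64L^8)$. By (5),
$$\max_i(M\hat p)_i\le 4R/\|u\|_1\le256L^8R/T.$$

Finally, $2T\hat p_i\ge Tu_i/(10\|u\|_1)\ge L^2u_i/20\ge m_i$. The completion therefore samples in proportion to $2T\hat p-m$. The actual arm counts in the loop differ from $m$ by at most $2N$ in $\ell_1$. So, given the release, the expected total counts are within $4N$ of $2T\hat p$ in $\ell_1$. Hoeffding's inequality gives, except with negligible probability,
$$\mathcal R_T\le256L^8R+2N+C\sqrt{TL}\le CL^{26}\big(\sqrt{KT}+K/\epsilon\big).\qquad\blacksquare$$

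## 4 Lower Bound

The term $\sqrt{KT}$ is classical, and a lower bound of order $K/\epsilon$ is stated in [1]. Appendix C gives a short proof of both for Definition 1.

**Theorem 2.** *Let $\epsilon\le1$ and $\delta\le1/T$. Every $(\epsilon,\delta)$-DP algorithm has a utility-based instance on which*
$$\mathbb E\mathcal R_T\ge c\min\big\{T,\ \sqrt{KT}+K/\epsilon\big\}.$$

**Remark (Optimality of Theorem 1).** For $\delta=T^{-a}$ with any fixed $a\ge1$, the minimax regret over all preference matrices is $\tilde\Theta(\min\{T,\sqrt{KT}+K/\epsilon\})$.

## 5 Conclusion

Up to logarithmic factors, privacy adds $K/\epsilon$ to the minimax regret of dueling bandits. This requires no utilities, no transitivity and no Condorcet winner.

**Future Directions.** Our accounting sums squared sensitivities and does not give pure DP. Whether the same rate holds for $\delta=0$ remains open. Other questions are whether regret can be controlled at all intermediate times, and whether the logarithmic factors can be made practical.

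# Supplementary

## A Appendix for Section 2

### A.1 Proof of Lemma 1

The bound on $|y_i-r_i|$ follows from $|g'|\ge c/L$. By (1), the function $|g'|^{-1/2}$ is $CL^{3/2}$-Lipschitz. Since $w_i\ge L^8$, for $\theta\in[0,1]$ and $x=r_i+\theta(y_i-r_i)$ we have
$$\Big|\sqrt{g'(r_i)/g'(x)}-1\Big|\le\theta L^{-2}|d_i| .\tag{6}$$
Integrating the resulting lower bound on $|g'(x)|$ gives
$$v_i(y_i-r_i)(g(r_i)-g(y_i))\ge\sigma d_i^2/(1+|d_i|).$$
Subtracting the two balance equations gives
$$(S+\Xi)(y-r)+(v+p)\circ(g(y)-g(r))=-\Xi r-p\circ g(r).$$
Taking the inner product with $y-r$, we obtain $\|d\|^2/(1+\|d\|)\le\phi\|d\|$. Thus $\|d\|\le2\phi\le1$.

Now (6) gives $|g'(x)/g'(r_i)-1|\le3L^{-2}|d_i|$ on the whole segment. Hence
$$v\circ(g(y)-g(r))=-D(y-r)+(\sigma D)^{1/2}\nu,\qquad |\nu_i|\le3L^{-2}d_i^2.$$
The difference of the balance equations becomes $(D-S)(y-r)=(\sigma D)^{1/2}f$, which is $d=Gf$. ∎

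### A.2 Proof of Lemma 2

Stop just before the first step with $\|\psi_\ell\|_\infty>b$. At any earlier step, condition on the history and put $x=\psi_\ell(c_\ell)/(4b)$, so that $|x|\le1/4$. The log-likelihood ratio of this step is
$$\mathcal L_\ell=\psi_\ell(c_\ell)+\log\mathbb Ee^{-\psi_\ell(c_\ell)}.$$
Since $4b\le1$, we have $\mathcal L_\ell/(4b)\le x-\mathbb Ex+\mathbb Ex^2$. Also $e^{x-3x^2}\le1+x-x^2$ for $|x|\le1/4$. Therefore
$$\mathbb E\exp\big(\mathcal L_\ell/(4b)-3x^2\big)\le1 .$$
The product of these exponentials is a supermartingale. By Markov's inequality, with probability at least $1-e^{-L}$, condition (4) implies $\sum_\ell\mathcal L_\ell\le4b(L+3/16)\le5bL$. ∎

## B Appendix for Section 3

### B.1 Proof of Lemma 3

The updates of $u,v,\sigma$ use no outcomes. Each step increases $\sigma$ by $\sigma/(KL^8)$, each $v_i$ by at least $\sigma/K$, and $\|v\|_1$ by at most $2L^6\sigma$. This proves the bounds on $w$ by induction.

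The stopping rule gives $\sigma/\lambda\le2T/L^2$ and $N\le KL^9$. Thus $\|v\|_1\le R\sigma/(2\lambda)\le RT$.

The updates preserve $v_i\ge Ru_i^{1-1/L}$. It follows that $u_i\le T^2$, so $u_i^{1/L}\le2$ and $v_i\ge Ru_i/2$. Consequently $\|u\|_1\le\sigma/\lambda$. The loop uses at most $\|u\|_1+N\le3T/L^2$ duels. ∎

### B.2 The Influence of One Record

Put $\kappa=\sqrt L/\lambda$. In this subsection and the next, primes on $S,r,D,G,H,Y$ refer to the neighboring dataset.

**Lemma 7.** Suppose $w_i\ge L^8$ for all $i$. Let $S'=S+\Xi$, where $\Xi$ is skew-symmetric, is supported on $\mathcal I\times\mathcal I$ with $|\mathcal I|\le3$, and has entries bounded by $2\sigma/\lambda$. Keep $u,v$ fixed, and define $\Gamma_j=\sum_{i\in\mathcal I}H_{ji}/w_i$. Then, for every $j$:

- **(a)** $(r_j-r'_j)^2\le CL\kappa^2\,\Gamma_j/w_j$.
- **(b)** $\sum_k\big(\sqrt{H_{jk}}-\sqrt{H'_{jk}}\big)^2\le C\kappa^2\,\Gamma_j$.
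- **(c)** The log-density ratio of the two unclipped releases is at most $CL\kappa$, except with negligible probability under the first.

*Proof.* Apply Lemma 1 with $p=0$ and $y=r'$. For $x\in\{r,r'\}$, the vector $(\sigma D)^{-1/2}\Xi x$ is supported on $\mathcal I$, and its $i$th entry is bounded by $C\kappa/\sqrt{w_i}$. Thus $\|d\|,\|f\|\le\kappa$.

Let $h_k=H_{jk}$. By the definition of $H$,
$$h_k=\mathbf 1\{k=j\}+\tfrac12\sum_ih_iG_{ik}^2,\qquad\text{so}\qquad \sum_ih_iG_{ik}^2\le2h_k .\tag{7}$$

*(a)* From $d=Gf$ and Cauchy–Schwarz,
$$d_k^2\le C\kappa^2\sum_{i\in\mathcal I}G_{ki}^2/w_i+CL^{-4}\|d\|^2\sum_iG_{ki}^2d_i^2 .$$
Multiply by $h_k$, sum over $k$, and apply (7). The last term is absorbed by the left side, leaving
$$\sum_kh_kd_k^2\le C\kappa^2\Gamma_j .\tag{8}$$
Since $h_j\ge1$ and $(r_j-r'_j)^2\le CLd_j^2/w_j$, this proves (a).

*(b)* Let $\Lambda=(D'D^{-1})^{1/2}$ and $J=\Lambda^2-I-D^{-1/2}\Xi D^{-1/2}$. Lemma 1 gives $|\Lambda_{ii}-1|\le|d_i|$. Row $i\in\mathcal I$ of $D^{-1/2}\Xi D^{-1/2}$ has norm at most $\kappa/\sqrt{w_i}$, and its other rows vanish. The definitions and the resolvent identity give
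$$G'=\Lambda(G^{-1}+J)^{-1}\Lambda=\Lambda G\Lambda-\Lambda GJ\Lambda^{-1}G' .\tag{9}$$
Write $\Lambda G\Lambda-G=(\Lambda-I)G\Lambda+G(\Lambda-I)$. Then
$$\|e_k^\top(G'-G)\|^2\le C\Big(d_k^2+\sum_iG_{ki}^2d_i^2+\kappa^2\sum_{i\in\mathcal I}G_{ki}^2/w_i\Big).$$
By (7) and (8), it follows that $\|\operatorname{diag}(\sqrt h)(G'-G)\|_F^2\le C\kappa^2\Gamma_j$.

Equation (7) expresses $\sqrt{h_k}$ as a Euclidean norm, and the same holds for $h'_k=H'_{jk}$. The reverse triangle inequality and $\|G'\|\le1$ therefore give
$$\begin{aligned}\|\sqrt h-\sqrt{h'}\|&\le2^{-1/2}\big\|\operatorname{diag}(\sqrt h)G-\operatorname{diag}(\sqrt{h'})G'\big\|_F\\&\le2^{-1/2}\Big(C\kappa\sqrt{\Gamma_j}+\|\sqrt h-\sqrt{h'}\|\Big).\end{aligned}$$
Rearranging proves (b).

*(c)* By (9) and $d=Gf$, noise $\xi$ for the first release produces the same output as noise $\xi'=F(\xi-f)$ for the second, where $F=\Lambda^{-1}(I+JG)$. Put $A=F^\top F-I$. The bounds above give $\|A\|_F\le C\kappa$. The log-density ratio is
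$$\tfrac12\big(\xi^\top A\xi-\log\det(I+A)\big)-f^\top(I+A)\xi+\tfrac12f^\top(I+A)f .$$
We have $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2$ and $\|f\|\le\kappa$. Hanson–Wright and a Gaussian tail bound finish the proof. ∎

### B.3 Proof of Lemma 4

Fix two record sequences that differ in one record, and compare their executions along a common sequence of moves. The quantities $u,v,\sigma$ agree. The changed record affects one duel, and therefore involves only its left arm and two possible opponents. Since $\sigma$ increases, Lemma 7 applies at every step with the same set $\mathcal I$. Before that duel, $\Xi=0$.

**The total influence is small.** Suppose some $Y_i>5v_i$. Since all $r_j<4$, the probability of a Sample move is then at most
$$\|v\|_1e^{2L}/(v_ie^{3L})\le Te^{-L}.$$
So, except with negligible probability under the first dataset, no Sample move occurs in such a state. We consider only move sequences with this property.

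A Sample move increases $Y_i$ by at most $2\sigma/w_j\le v_i$. Hence the value of $Y_i$ after any step is at most six times the value of $v_i$ before it. Writing $\Delta Y_i$ for the increment in a step, we obtain
$$\sum_{\mathrm{Sample}(j)\text{ steps}}\frac{\Gamma_j}{w_j}=\sum_{i\in\mathcal I}\sum_{\text{steps}}\frac{\Delta Y_i}{v_i}\le3\int_0^{6RT}\frac{dy}{\max\{R,y/6\}}\le L .\tag{10}$$

We now verify (4) with $b=CL^2\kappa$. The score of Wait is the same for both datasets.

**Sample moves.** The squared score difference of $\mathrm{Sample}(j)$ is
$$L^2(r_j-r'_j)^2\le CL^3\kappa^2\,\Gamma_j/w_j.$$
This is always at most $CL^3\kappa^2$. By (10), its sum over the selected Sample moves is at most $CL^4\kappa^2$.

**Stiffen moves.** Define
$$\Theta_k=\sum_{\mathrm{Sample}(j)\text{ steps}}\big(\sqrt{H_{jk}}-\sqrt{H'_{jk}}\big)^2/w_j .$$
Lemma 7(b) and (10) give $\sum_k\Theta_k\le CL\kappa^2\le1$. At any step, the reverse triangle inequality and the monotonicity of $\sigma$ give
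$$\big(\sqrt{Y_k}-\sqrt{Y'_k}\big)^2\le\sigma\Theta_k.$$
Since $Y_k\le6v_k$, the squared score difference of $\mathrm{Stiffen}(k)$ satisfies
$$L^2(Y_k-Y'_k)^2/v_k^2\le CL^2\Theta_k/w_k\le CL^3\kappa^2 .$$
Each $\mathrm{Stiffen}(k)$ move multiplies $v_k$ by at least $1+L^3/w_k$, and $v_k$ grows by a total factor of at most $T$. So the sum of $1/w_k$ over these moves is at most $1$. All selected Stiffen moves together contribute at most $CL^2\sum_k\Theta_k\le CL^3\kappa^2$.

**Conclusion.** Lemmas 2 and 7(c) bound the privacy loss of the moves and the release by
$$5bL+CL\kappa\le CL^{7/2}/\lambda\le\epsilon_0,$$
except with negligible probability. This implies $(\epsilon_0,\delta_0)$-DP. Clipping is post-processing. ∎

### B.4 Proof of Lemma 5

By a union bound, it suffices to treat a fixed $\ell$. Let $s=\sigma/\lambda\le T$, which is deterministic. Every duel so far has weight at most $s$.

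For $i\ne k$, the conditional expected weights placed on the pair $\{i,k\}$ sum to $u_iu_k-1$. This has two consequences. First, $E+M$ is a sum of martingale differences. Second,
$$\text{the conditional expected weights of duels between }i\text{ and other arms sum to at most }su_i.\tag{11}$$
We also have $v_i\ge Ru_i/2$, $v_i\ge L^8\lambda s$ and $K\lambda^2\ge L^8s$. So, for all sets of arms $I,J$,
$$s\sqrt{u(I)|J|}\le L^{-15}\sqrt{v(I)v(J)} .\tag{12}$$

**Part 1.** Appearances as the left arm contribute $u_i-1$ to $m_i$. Each appearance as the right arm contributes at most $1$. The conditional means of these contributions sum to at most
$$u_i\sum_{\text{steps}}\frac{\Delta\|u\|_1}{\|u\|_1}\le2u_i\log T.$$
Freedman's inequality and $u_i\ge1$ give the claim.

**Part 2.** Let $1\le|I|\le|J|$. There are at most $K^{2k}$ such pairs with $|J|=k$. By (11), Freedman's inequality with $x=L|J|$, and a union bound, all these pairs satisfy
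$$|\mathbf 1_I^\top(E+M)\mathbf 1_J|\le Cs\big(\sqrt{Lu(I)|J|}+L|J|\big).$$
By Part 1, the left side is also at most $s\,m(I)+s\,u(I)\le CLs\,u(I)$. Use the first bound if $|J|\le u(I)$, and the second otherwise. Together with (12), this gives
$$|\mathbf 1_I^\top(E+M)\mathbf 1_J|\le CL^{-14}\sqrt{v(I)v(J)} .$$
By skew-symmetry, the same holds for all $I,J$.

A vector $x\ge0$ with $\sum_iv_ix_i^2\le1$ equals $\int_0^\infty\mathbf 1_{\{x>\theta\}}\,d\theta$, and
$$\int_0^\infty\sqrt{v(\{x>\theta\})}\,d\theta\le\int_0^{R^{-1/2}}\min\{\sqrt{RT},1/\theta\}\,d\theta\le L .$$
Splitting test vectors into positive and negative parts now gives $\|V^{-1/2}(E+M)V^{-1/2}\|\le CL^{-12}$. The contribution of $M$ is at most $K/R\le L^{-18}$.

**Part 3.** Fix $i$ and write $O=O_\ell$. The contribution of round $t$ to $(S\tilde r)_i$ is a function $F_t(O,\omega_t)$ bounded by $5s$. Let $F_t^\pm$ be its positive and negative parts. Let $\bar F_t^\pm(O)$ be their means when $\omega_t$ is replaced by an independent record and $O$ is held fixed. Then
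$$((E+M)\tilde r)_i=\sum_t\big(F_t-\bar F_t^++\bar F_t^-\big),\qquad \sum_t\big(\bar F_t^++\bar F_t^-\big)\le5su_i ,$$
where the inequality is (11).

Let $\mathcal F_t$ be generated by $O,\omega_1,\dots,\omega_t$, and let $\omega^*$ be an independent record. By Lemma 4 and the independence of records, the laws of $(O,\omega_{<t},\omega_t)$ and $(O,\omega_{<t},\omega^*)$ satisfy the $(\epsilon_0,\delta_0)$ inequality in both directions. Apply this inequality to $F_t^\pm$ times the indicator of $\{\mathbb E[F_t^\pm\mid\mathcal F_{t-1}]>e^{\epsilon_0}\bar F_t^\pm\}$. It gives
$$\mathbb E\Big[\big(\mathbb E[F_t^\pm\mid\mathcal F_{t-1}]-e^{\epsilon_0}\bar F_t^\pm\big)_+\Big]\le5s\delta_0 .$$
The same holds with the two means interchanged. By Markov's inequality, except with negligible probability, all $t$ satisfy
$$\big|\mathbb E[F_t^\pm\mid\mathcal F_{t-1}]-\bar F_t^\pm\big|\le2\epsilon_0\bar F_t^\pm+s/T .$$
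The conditional variances of the $F_t$ then sum to at most $Cs^2u_i$. Freedman's inequality in the filtration $(\mathcal F_t)$ yields
$$|(E\tilde r)_i|\le C\big(\epsilon_0su_i+Ls\sqrt{u_i}\big)+5K\le CL^{-14}v_i .$$
The last step uses (12) and $\epsilon_0s\le\sqrt{KT}\le R/L^{18}$.

Finally, condition on the state. Clipping occurs with negligible probability. Before clipping, $(E(\tilde r-r))_i$ is a centered Gaussian with standard deviation at most $C\sqrt{L\sigma v_i}\,\|\tilde E\|\le CL^{-13}v_i$. A Gaussian tail bound gives the claim for $r$. ∎

### B.5 Proof of Lemma 6

Call a state *good* if $\max_ir_i\le5/2$, $\|\tilde E\|\le L^{-10}$, and $|(Er)_i|\le L^{-10}v_i$ for all $i$. Define
$$\Psi_1=\sum_iv_ie^{L(r_i-2)},\qquad \Psi_2=\sum_iv_ie^{L(Y_i/v_i-2)},\qquad \Psi=\Psi_1+\Psi_2,\qquad Z=\Psi+\|v\|_1 .$$
We condition on a good state and analyze one step. A superscript $+$ denotes the next state.

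**(i) Regular steps.** For a move $\mathrm{Sample}(j)$, let
$$X=E^+-E,\qquad \zeta=\sigma^{-1}\operatorname{diag}(w)^{-1/2}Xe_j.$$
Given the move, $X$ is a sum of independent centered skew-symmetric matrices supported on row and column $j$. Lemma 3 gives $\alpha u_j\le2L^6\sigma/R\le\lambda^2L^{-16}$. The squared weights of the new duels therefore sum to at most $\alpha u_j\|u\|_1^2\le\sigma^2L^{-16}$.

Before centering, each duel contributes to at most one entry of $\zeta$. Hence
$$\mathbb E[\zeta\zeta^\top\mid\mathrm{Sample}(j)]\preceq\frac{\alpha u_j\|u\|_1}{\sigma}\operatorname{diag}(u/v)\preceq\frac{I}{KL^{30}} .\tag{13}$$

Call the step *regular* if it is not a Sample move, or if it is $\mathrm{Sample}(j)$ with
$$r_j\ge3/2,\qquad\|\zeta\|\le L^{-4},\qquad|(Xr)_j|\le\sigma .$$
The first condition fails with probability at most $e^{-L/2}$. Given any Sample move, Hoeffding's inequality shows that the other two fail with negligible probability. We will prove
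$$\mathbb E\big[\Psi^+\mathbf 1\{\text{regular}\}\big]\le\Psi+\|v\|_1 .\tag{14}$$

**(ii) The new balanced weights.** Suppose the step is regular. For $\mathrm{Sample}(j)$, put $B=I+\alpha e_je_j^\top$ and
$$\Xi=B^{-1}S^+B^{-1}-S=\frac{X-\alpha E^{(j)}}{1+\alpha},$$
where $E^{(j)}$ keeps only row and column $j$ of $E$. For other moves, put $B=I$ and $\Xi=0$.

Let $y$ be the balanced weights of $(S+\Xi,u,v+p)$, with $p$ from line 4 of the algorithm, and put $\Delta=y-r$. Let $Q=\operatorname{diag}(|g'(r)|^{-1/2})$, so that $\|Q\|\le C\sqrt L$. For $\mathrm{Sample}(j)$ and any vector $x$,
$$(\sigma D)^{-1/2}\Xi x=\frac{Q}{1+\alpha}\left[x_j\zeta-x_jL^6\tilde E\frac{e_j}{\sqrt{w_j}}+\beta(x)\frac{e_j}{\sqrt{w_j}}\right],\tag{15}$$
where $\beta(x)=(Xx)_j/\sigma-L^6(Ex)_j/v_j$. Goodness and regularity give $|\beta(r)|\le2$. By (1), for $x=r$ we also have
$$\big|\big((\sigma D)^{-1/2}(p\circ g(x))\big)_i\big|\le C\sqrt{L/w_i}\,\big(1/K+L^3\mathbf 1\{\mathrm{Stiffen}(i)\}\big).\tag{16}$$
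So Lemma 1 applies with $\phi\le CL^{-1/2}$. It gives
$$\|d\|\le CL^{-1/2},\qquad \|\sqrt w\circ\Delta\|\le C,\qquad \|\Delta\|_\infty\le CL^{-4}.$$
Since $|g'(y_i)|\le2|g'(r_i)|$, inequality (16) also holds for $x=y$. Moreover,
$$|\beta(y)|\le2+\big(\|\zeta\|+L^6\|\tilde E\|\big)\|\sqrt w\circ\Delta\|\le3.$$

For $\mathrm{Sample}(j)$, both $y_j$ and $y_j/(1+\alpha)$ lie in $[1,3]$, where $g(x)=x^{-1/L}$. Line 5 of the algorithm therefore gives
$$v^+\circ g(B^{-1}y)=B\big((v+p)\circ g(y)\big).$$
Multiplying the balance equation for $y$ by $B$ shows that $r^+=B^{-1}y$.

It follows that a regular step multiplies each summand of $\Psi$ by at most $2$. This proves (14) when $\Psi\le\|v\|_1$. Assume from now on that $\Psi>\|v\|_1$.

**(iii) Moments of the displacement.** Let $\pi_i$ and $\bar\pi_i$ be the probabilities of $\mathrm{Sample}(i)$ and $\mathrm{Stiffen}(i)$. The summands of $\Psi_1$ and $\Psi_2$ are then $Z\pi_i$ and $Z\bar\pi_i$. Set
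$$\rho_1=\|\pi/\sqrt w\|,\qquad\rho_2=\|\bar\pi/\sqrt w\|,\qquad\rho=\rho_1+\rho_2 .$$
These moves have total probability at least $1/2$. Cauchy–Schwarz and Lemma 3 give
$$\rho\ge1/(3\sqrt KL^7).\tag{17}$$

In (iii) and (iv), all random increments are set to zero on irregular steps. For a random vector $x$ and an independent copy $x^*$, define
$$\|x\|_\star^4=\|\mathbb Exx^\top\|_F^2=\mathbb E\langle x,x^*\rangle^2 .$$
This is a norm, namely the Schatten 4-norm of the map $a\mapsto\langle a,x\rangle$ into square-integrable random variables. It satisfies $\|Gx\|_\star\le\|x\|_\star$.

By (15) and (16), the vector $f-\nu$ of Lemma 1 is a sum of five terms. We claim that each term $x$ satisfies
$$\|\mathbb Ex\|\le CL^{7/2}\rho,\qquad\|x\|_\star^2\le CL^3\rho .\tag{18}$$

- The last two terms of (15) and the Stiffen term of (16) have the form $\vartheta Ae_j/\sqrt{w_j}$. Here $\vartheta$ is random with $|\vartheta|\le1$, the matrix $A$ is fixed with $\|A\|\le CL^{7/2}$, and $j$ is selected according to $\pi$ or $\bar\pi$. The mean has norm at most $\|A\|\rho$. The second-moment matrix has Frobenius norm at most $\|A\|^2L^{-4}\rho$.
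- By (13), the term containing $\zeta$ has second-moment matrix at most $CI/(KL^{29})$. Its mean therefore has norm at most $C/\sqrt{KL^{29}}$. Both bounds follow from (17).
- The $1/K$ term of (16) always has norm at most $CL^{-7/2}/\sqrt K$. Both bounds again follow from (17).

It remains to handle $\nu$. Put $\mu=\mathbb E[d\circ d]$. This is the diagonal of $\mathbb Edd^\top$, so $\|\mu\|\le\|d\|_\star^2$. Since $\|d\|\le1$,
$$\|\nu\|_\star^4\le CL^{-8}\,\mathbb E\langle d\circ d,d^*\circ d^*\rangle^2\le CL^{-8}\,\mathbb E\langle d\circ d,d^*\circ d^*\rangle=CL^{-8}\|\mu\|^2 .$$
Thus $\|\nu\|_\star\le\|d\|_\star/2$. Also $\|\mathbb E\nu\|\le CL^{-2}\|\mu\|$. Combining these with $d=Gf$ and (18), we obtain
$$\|\mu\|\le\|d\|_\star^2\le CL^3\rho,\qquad\|\mathbb Ed\|\le CL^{7/2}\rho .$$
Finally, $\Delta_i=Q_{ii}d_i/\sqrt{w_i}$. By Cauchy–Schwarz,
$$\sum_i\pi_i\,\mathbb E\Delta_i\le CL^4\rho_1\rho,\qquad\sum_i\pi_i\,\mathbb E\Delta_i^2\le C\rho_1\rho .\tag{19}$$

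**(iv) Drift of the potential.** The $i$th summand of $\Psi_1$ is multiplied by $(1+p_i/v_i)e^{L\Delta_i}$. On $\mathrm{Sample}(i)$ there is an additional factor
$$(1+\alpha)^{1-1/L}e^{-L\alpha y_i/(1+\alpha)}\le e^{-(L-1)\alpha}\le1-L^7/(4w_i).$$
Its relative change is therefore at most
$$L\Delta_i+L^2\Delta_i^2+2p_i/v_i-cL^7\,\mathbf 1\{\mathrm{Sample}(i)\}/w_i .$$
By (17),
$$\sum_i\pi_i\,\mathbb E[p_i/v_i]\le\rho_1\big(K^{-1/2}L^{-4}+L^3\rho_2\big)\le CL^3\rho_1\rho.$$
If $r_i\ge3/2$, a regular $\mathrm{Sample}(i)$ step has probability at least $\pi_i/2$. The remaining $\pi_i$ sum to at most $e^{-L/2}$. Using (19), we conclude that
$$\mathbb E[\Psi_1^+-\Psi_1]/Z\le-cL^7\rho_1^2+CL^5\rho_1\rho+CL^7e^{-L}.\tag{20}$$

For $\Psi_2$, the summands with $Y_i/v_i<3/2$ total at most $Ze^{-L/2}$, and they at most double. For any other summand, first change $v_i$ and then change $Y_i$.

- While $v_i$ increases to $v_i^+$, the ratio $Y_i/v_i$ stays at least $1$. The summand is therefore multiplied by at most $(v_i^+/v_i)^{1-L}\le1$. On $\mathrm{Stiffen}(i)$, this factor is at most $1-L^4/(4w_i)$.
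- On $\mathrm{Sample}(j)$, the change in $Y_i$ contributes a factor of at most $1+2LH_{ji}/(w_jw_i)$.

Since $\|H\|\le2$, we have $2L\sum_{i,j}\pi_jH_{ji}\bar\pi_i/(w_jw_i)\le\rho_1\rho_2$. Thus
$$\mathbb E[\Psi_2^+-\Psi_2]/Z\le-cL^4\rho_2^2+\rho_1\rho_2+CL^4e^{-L/2}.\tag{21}$$

Add (20) and (21), and use $L^5\rho_1\rho_2\le L^{-1/2}(L^7\rho_1^2+L^4\rho_2^2)$. The sum is at most $-\rho^2+CL^7e^{-L/2}$. This is negative, because (17) gives $\rho^2\ge1/T$. So (14) holds.

**(v) Conclusion.** Initially $r=\mathbf 1$ and $\Psi\le RT$. Let $\mathcal G_\ell$ be the event that the first $\ell$ steps are regular and start from good states. By (14), the potential after $\ell$ steps satisfies
$$\mathbb E[\Psi\,\mathbf 1_{\mathcal G_\ell}]\le(N+1)RT.$$
If some $r_i>5/2$, then $\Psi\ge Re^{L/2}$. By Markov's inequality, this happens together with $\mathcal G_\ell$ only with negligible probability.

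Irregular steps from good states have negligible probability by (i). The other two conditions for a good state fail with negligible probability by Lemma 5. A union bound over the time of the first failure completes the proof. ∎

## C Appendix for Section 4

*Proof of Theorem 2.* Set
$$\gamma=\tfrac1{20}\min\Big\{1,\max\big\{\sqrt{K/T},\,K/(\epsilon T)\big\}\Big\}.$$
In instance $0$, all table entries are independent fair signs. In instance $i$, each user independently, with probability $\gamma$, has their table overwritten so that $i$ beats every other arm. This instance is utility-based: $M_{ik}=\gamma$ for $k\ne i$, and all other arms tie.

Let $n_i$ count the appearances of $i$ among the $2T$ played arms. Choose $i$ with $\mathbb E_0n_i\le2T/K$. Let $\tau$ be the total variation distance between the laws of the played pairs in instances $0$ and $i$. The chain rule for relative entropy and Pinsker's inequality give
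$$\tau\le\gamma\sqrt{T/K}.$$

For a second bound, switch users from instance $0$ to instance $i$ one at a time, starting with the last. Fix all tables and consider overwriting user $t$. The law of the played pairs is unchanged outside the event $A_t=\{i\in\{a_t,b_t\}\}$. By privacy, the two laws therefore have total variation distance at most $(e^\epsilon-1)\mathbb P(A_t)+\delta$.

The event $A_t$ depends only on earlier users, who still follow instance $0$. Averaging over the tables and summing over $t$ gives
$$\tau\le\gamma\sum_t\big(2\epsilon\,\mathbb P_0(A_t)+\delta\big)\le\gamma\,(4\epsilon T/K+1).$$

By the choice of $\gamma$, one of the two bounds gives $\tau\le1/4$. Hence $\mathbb E_in_i\le2T/K+2T\tau\le3T/2$, and
$$\mathbb E_i\mathcal R_T\ge\frac\gamma2\big(2T-\mathbb E_in_i\big)\ge\frac{\gamma T}4 .\qquad\blacksquare$$
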